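# Transient Frequency Safety Without Load Forecasts: A Tight Worst-Case Capacity Law for Linearized Multi-Area Power Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety corrector can hold the frequency in its band only while generation capacity lasts. This paper determines the worst-case order of the capacity needed when net loads vary arbitrarily and areas share reserves. The setting is the linearized swing model without line limits, with directly controlled generation, measured net loads and instantaneous communication between neighbors. The only hypothesis on the net load is that some schedule, chosen with knowledge of the entire future, meets given limits on generation, frequency and rate of change of frequency (RoCoF). We construct a causal distributed controller that keeps the same RoCoF limit and widens the band by a factor $1+\varepsilon$, for any $0<\varepsilon\le1$. Each area needs $O(\varepsilon^{-1}\log^2S)$ times the balancing power available to that schedule (generation, damping and inertial response), plus a local term. Here $S$ is at most polynomial in the number $N$ of areas and in the spread of the parameters. This order cannot be improved: on a large uniform ring with $N^{-1/2}\le\varepsilon\le1$, every causal controller needs $\Omega(\varepsilon^{-1}\log^2N)$, even if it is centralized. For even $N$ and $\varepsilon\le1/2$, every linear controller on that ring needs $\Omega(N^2)$.

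*Key words:* Distributed control, frequency regulation, transient frequency safety, reserve sharing.

## 1 Introduction

An interconnected power system is divided into control areas, and a main purpose of interconnection is to let each area draw on the reserves of the others. This help takes time. A tie-line flow changes only while the frequencies at its ends differ, so a frequency band also limits how fast power can be transferred. As renewables make net loads faster and less predictable, frequency limits and generation capacities have to be treated together.

Feedback optimization (FO)-based controllers can enforce capacity limits during transients [1], and barrier-based controllers can enforce a frequency band [2]. Mo and Liu [3] combine the two through a safety corrector. Their guarantees concern step loads that each area can cover alone, and they assume that the corrector is feasible at all times [3, Assumption 1]. Invariant-set and small-gain computations certify a given network against disturbances of bounded magnitude [4,5]. For decentralized filters, [6] bounds the violations that saturation causes. The survey [7] lists guaranteed feasibility under actuator limits among the open questions.

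These results do not say how much capacity makes safe control possible. The natural benchmark is an operator who knows the future net load, since no controller can meet limits that this operator cannot. We ask how much more capacity a causal controller needs to handle every load that this operator can handle, with almost the same band. Such loads can exceed the local capacities by any amount.

A comparison of this kind is called the price of causality in [8], which treats resource procurement without swing dynamics. The closest mathematical relative that we know is gradient clock synchronization [9,10]. There, phases run at bounded rates, and the optimal difference between neighbors is logarithmic in the diameter. Here the constraint is on the Laplacian of the phases, and the answer is a squared logarithm. Our barrier uses the hyperbolic cosine potential of balancing games [11], and Lemma 1 uses the entropy method for random walks, as in [12,13]. It is also known that nonlinear controllers can outperform linear ones for peak-to-peak objectives [14].

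For the linearized model and the benchmark of Section 2, the contributions are the following.

(1) We give a closed-form distributed controller for any connected network. It widens the benchmark band by a factor $1+\varepsilon$ and needs $O(\varepsilon^{-1}\log^2S)$ times the benchmark balancing power, plus a local term (Theorem 3). Feasibility is part of the conclusion. If the load settles at a dispatchable value, generation converges to the economic dispatch (Theorem 2).

(2) We prove a matching lower bound for all causal controllers on a large uniform ring, for $N^{-1/2}\le\varepsilon\le1$ (Theorem 4 and Corollary 1). If the band may not be widened at all, the capacity per area grows at least linearly in $N$.

(3) We prove that nonlinearity is essential. On the same ring, with $N$ even and $\varepsilon\le1/2$, linear controllers need capacity $\Omega(N^2)$ per area (Theorem 5).

Section 2 states the problem and Section 3 proves an averaging estimate. Sections 4 and 5 construct and analyze the controller. Section 6 proves the lower bounds, and Section 7 concludes.

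*Notations:* $[A]_i$ is the $i$-th row of a matrix or the $i$-th entry of a vector, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{sat}_c(s)=\max\{-c,\min\{c,s\}\}$. Logarithms are natural unless a base is shown. Statements about measurable signals hold almost everywhere.

## 2 Problem Formulation

### 2.1 Power Network Model

Consider a connected network of $N\ge2$ areas with tie-line coefficients $B_{ij}=B_{ji}>0$. Let $L$ be its Laplacian and let $B_i=L_{ii}$. We use the model of [3] in absolute angles:

$$
\dot\theta=w,\qquad M\dot w=-Dw+P_g-d-L\theta,\qquad \theta(0)=w(0)=0. \tag{1}
$$

The vectors $\theta$, $w$, $P_g$ and $d$ are the deviations of angle, frequency, generation and net load. The matrices $M$ and $D$ are diagonal with positive entries $M_i$ and $D_i$. The net tie-line power of area $i$ is $[L\theta]_i$. Loads and generation are measurable and locally bounded functions of time.

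### 2.2 Control Targets

Fix benchmark capacities $c_i\ge0$, a benchmark band $\bar w_0>0$ and a RoCoF limit $\rho>0$.

**Definition 1 (Serviceable Load).** A net load $d$ is *serviceable* if there is a schedule $P_g^*$, which may depend on all of $d$, whose solution $(\theta^*,w^*)$ of (1) satisfies

$$
|P_{g,i}^*(t)|\le c_i,\qquad |w_i^*(t)|\le\bar w_0,\qquad |\dot w_i^*(t)|\le\rho
$$

for all $i$ and $t\ge0$.

The *balancing power* available to this schedule in area $i$ is $r_i=c_i+D_i\bar w_0+M_i\rho$. By (1),

$$
|[L\theta^*+d]_i|\le r_i. \tag{2}
$$

**Definition 2 (Causal Controller).** A *causal controller* is a map $d\mapsto P_g$ such that loads that agree on $[0,t)$ produce generation that agrees on $[0,t)$. It is *linear* if this map is linear.

This includes every well-posed deterministic feedback of past and present states and loads, centralized or not.

Let $0<\varepsilon\le1$ and $\bar w=(1+\varepsilon)\bar w_0$. We impose four requirements.

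- *(i) Steady-state optimality:* If $d$ is eventually constant with $|\sum_id_i|\le\sum_ic_i$, then $w\to0$ and $P_g$ tends to the solution $P^{\rm opt}$ of
$$
\min_P\ \sum_i\Big(\tfrac12a_{g,i}P_i^2+b_{g,i}P_i\Big)\quad\text{s.t.}\quad\sum_iP_i=\sum_id_i,\quad|P_i|\le c_i, \tag{3}
$$
where $a_{g,i}>0$.
- *(ii) Transient frequency safety:* For every serviceable load, $|w_i|\le\bar w$ and $|\dot w_i|\le\rho$ at all times.
- *(iii) Capacity constraints:* For every serviceable load, $|P_{g,i}|\le\bar P_i$ at all times.
- *(iv) Distributed operation:* Areas use local measurements and exchange messages only with neighbors. Communication is taken to be instantaneous.

A controller satisfying (ii) and (iii) is called *safe with capacities* $\bar P_i$. The problem is to find how small these capacities can be.

## 3 Preliminaries

The controller monitors averages of the power supplied over regions of every size. Define

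$$
R=\operatorname{diag}\{r_i\},\qquad \pi_i=\frac{r_i}{\sum_jr_j},\qquad h=\min_i\frac{r_i}{2B_i},\qquad W=I-hR^{-1}L.
$$

The matrix $W$ is stochastic, with $W_{ii}\ge1/2$ and $\pi_iW_{ij}=\pi_jW_{ji}$. It is therefore self-adjoint for the norm $\|x\|_\pi^2=\sum_i\pi_ix_i^2$, and its eigenvalues lie in $[0,1]$. Write its second largest eigenvalue as $1-1/\kappa$, and define the *effective size*

$$
S=\kappa/\pi_{\min}.
$$

Let $B_{\min}$ and $B_{\max}$ be the extreme tie-line coefficients. If $\pi^\top x=0$, the Cauchy–Schwarz inequality along a path gives $\|x\|_\infty^2\le Nx^\top Lx/B_{\min}$. Hence $\kappa\le N\sum_jr_j/(hB_{\min})$, and

$$
N\le S\le2N^4\,\frac{B_{\max}}{B_{\min}}\Big(\frac{r_{\max}}{r_{\min}}\Big)^2. \tag{4}
$$

The row $[W^k]_i$ is a probability vector that spreads out from area $i$ as $k$ grows. The next lemma bounds the total distance that it travels.

**Lemma 1.** *Let $\nu_{ik}=\|[W^k-W^{k+1}]_i\|_1$. Then $\nu_{ik}\le1$, and for every integer $K\ge1$,*

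$$
\sum_{k=0}^{K-1}\nu_{ik}\le\sqrt2\,\log\frac{K+1}{\pi_i}.
$$

*Proof:* Since $W$ is stochastic, $\nu_{ik}\le\nu_{i0}=2(1-W_{ii})\le1$.

Let $\mu_k=[W^k]_i$ and $z_k(j)=\mu_k(j)/\pi_j$, so that $z_{k+1}=Wz_k$. The entropy $H_k=\sum_j\pi_jz_k(j)\log z_k(j)$ is nonnegative, and $H_0=\log(1/\pi_i)$. Put $I_k=H_k-H_{k+1}$.

Let $\operatorname{Var}_j$ denote variance under the distribution $[W]_j$. Since $\operatorname{Var}_j(g)=\frac12\sum_{l,l'}W_{jl}W_{jl'}(g_l-g_{l'})^2$ and $W_{jj}\ge1/2$,

$$
\sum_lW_{jl}(g_l-g_j)^2\le2\operatorname{Var}_j(g). \tag{5}
$$

A random variable $z\ge0$ with mean one satisfies $\mathbb E[z\log z]\ge2(1-\mathbb E\sqrt z)\ge\operatorname{Var}\sqrt z$. By scaling, $\operatorname{Var}\sqrt z\le\mathbb E[z\log z]-\mathbb Ez\log\mathbb Ez$ for any mean. Apply this under each $[W]_j$, sum with weights $\pi_j$, and use (5). This gives

$$
\tfrac12\sum_{j,l}\pi_jW_{jl}\Big(\sqrt{z_k(j)}-\sqrt{z_k(l)}\Big)^2\le I_k. \tag{6}
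$$

Fix $n$ and let $f$ be the sign vector of $\mu_n-\mu_{n+1}$. For $0\le k\le n$ and $g=W^{n-k}f$,

$$
\nu_{in}=\mu_k(I-W)g=\tfrac12\sum_{j,l}\pi_jW_{jl}\big(z_k(j)-z_k(l)\big)(g_j-g_l).
$$

Factor $z_k(j)-z_k(l)$ as a difference of squares. The Cauchy–Schwarz inequality, (5) and (6) yield $\nu_{in}\le2\sqrt{I_kV_k}$, where

$$
V_k=\sum_j\mu_k(j)\operatorname{Var}_j(g)=\mu_{k+1}(W^{n-k}f)^2-\mu_k(W^{n-k+1}f)^2
$$

and the squares are entrywise. The sum $\sum_{k=0}^nV_k$ telescopes and is at most one. Multiply $\nu_{in}\le2\sqrt{I_kV_k}$ by $k+1$, sum over $k$, and use the Cauchy–Schwarz inequality again:

$$
\nu_{in}^2\le\frac{16}{(n+1)^2(n+2)^2}\sum_{k=0}^n(k+1)^2I_k .
$$

Since $\sum_{n\ge k}\frac{2n+3}{(n+1)^2(n+2)^2}=\frac1{(k+1)^2}$, we obtain $\sum_n(2n+3)\nu_{in}^2\le16\log(1/\pi_i)$. Moreover, $\sum_{n<K}(2n+3)^{-1}\le\frac12\log(K+1)$. Therefore

$$
\sum_{n<K}\nu_{in}\le\sqrt{8\log(1/\pi_i)\log(K+1)}\le\sqrt2\,\log\frac{K+1}{\pi_i}.\qquad\blacksquare
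$$

## 4 Distributed Frequency Control Method

As in [3], an FO-based controller supplies a reference and a safety corrector produces the generation. The difference is that our corrector acts on the regional use of reserves. It can therefore start moving power toward a region before any area in it runs short.

### 4.1 FO-Based Controller Design

We use a dual version of the proportional-integral resource allocation scheme of [15], with zero initial state:

$$
P_{g,i}^r=\operatorname{sat}_{c_i}\!\Big(-\frac{b_{g,i}+\xi_i}{a_{g,i}}\Big),\qquad
\dot\xi=P_g^r-d-L\xi-L\zeta,\qquad\dot\zeta=L\xi. \tag{7}
$$

Put $y^r=R^{-1}P_g^r$. Safety will depend on this layer only through the bound $\|y^r\|_\infty\le1$.

### 4.2 Safety Corrector Design

Let $\tau=2\bar w/\rho$. Area $i$ chooses a frequency command $v_i$ and applies

$$
P_{g,i}=d_i+[L\theta]_i+D_iw_i+\frac{M_i}{\tau}(v_i-w_i). \tag{8}
$$

It measures its *utilization*

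$$
y_i=\frac{d_i+[L(\theta+\tau w)]_i}{r_i}. \tag{9}
$$

The following constants are computed offline:

$$
K=\Big\lceil\kappa\log\frac2{\pi_{\min}}\Big\rceil,\qquad
\gamma_{ik}=\exp\sum_{l=0}^k\nu_{il},\qquad
G=\max_i\gamma_{i,K-1},
$$

$$
\Phi_0=16KG^3,\qquad
\Lambda=\log\frac{6\Phi_0}{\pi_{\min}},\qquad
\beta=\frac{\varepsilon}{11\Lambda},\qquad
\delta=10\bar w_0\beta^2 .
$$

Since $\kappa\ge1$ and $\pi_{\min}\le1/2$, we have $K+1\le2S$. Lemma 1 then gives

$$
5\le\Lambda\le\log96+(1+3\sqrt2)\log(2S^2)\le11\log(3S). \tag{10}
$$

In particular, $\beta\le1/55$. Define the barrier function and its associated direction by

$$
\Phi(y)=\sum_i\sum_{k=0}^{K-1}\pi_i\gamma_{ik}\cosh\big(\beta[W^ky]_i\big),\qquad
q(y)=(I-W)^\top\nabla\Phi(y). \tag{11}
$$

With the activation $\chi(y)=\min\{1,\max\{0,\Phi(y)/\Phi_0-1\}\}$, the command is

$$
v_i=-\delta\,(y_i-y_i^r)-\bar w_0\,\chi(y)\,s_i(y),\qquad
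s_i(y)=\operatorname{sat}_1\big(Nq_i(y)/\beta^2\big). \tag{12}
$$

**Remark 1.** The vectors $W^ky$ take $K$ rounds of averaging between neighbors. Horner's rule gives $q(y)$ in $K$ further rounds, and $\Phi(y)$ can be summed along a spanning tree. Thus requirement (iv) holds, although the corrector uses information from the whole network, unlike that of [3].

### 4.3 Closed-Loop System

Substituting (8) into (1) gives

$$
\dot\theta=w,\qquad\tau\dot w=v-w. \tag{13}
$$

The closed loop consists of (7), (9), (12) and (13). Note that $\frac{d}{dt}(\theta+\tau w)=v$ and

$$
P_g=Ry-\tau Lw+Dw+M\dot w. \tag{14}
$$

## 5 Closed-Loop Performance Analysis

We treat well-posedness first, then optimality, and finally safety.

### 5.1 Existence and Uniqueness

**Theorem 1.** *For every net load, the closed loop has a unique Carathéodory solution on $[0,\infty)$. It defines a causal controller.*

*Proof:* The right-hand side is measurable in time. On bounded time intervals it is locally Lipschitz in the state, uniformly in time. It grows at most linearly because $\chi$ and $s$ are bounded. Carathéodory's theorem gives a unique global solution, and uniqueness gives causality. $\blacksquare$

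### 5.2 Optimality

Both remaining results rest on the next lemma. The quantity

$$
E(x)=\sum_i\sum_{k=0}^{K-1}\pi_i\gamma_{ik}\nu_{ik}\cosh\big(\beta[W^kx]_i\big)
$$

controls both the decrease of $\Phi$ under averaging and the sensitivity of $q$ to errors.

**Lemma 2.** *The following hold for $x,y\in\mathbb R^N$.*

*(a) $\|q(x)\|_1\le\beta E(x)$.*

*(b) If $\|y-x\|_\infty\le1$, then $\|q(y)-q(x)\|_1\le2\beta^2E(x)$ and $\Phi(y)\ge e^{-\beta}\Phi(x)$.*

*(c) If $|\pi^\top x|\le1$ and $\Phi(x)\ge\Phi_0$, then $q(x)^\top x\ge8+E(x)/2$.*

*Proof:* Write $x_{ik}=[W^kx]_i$ and $f_{ik}=\cosh(\beta x_{ik})$. By (11),

$$
q(x)^\top=\beta\sum_i\sum_{k<K}\pi_i\gamma_{ik}\sinh(\beta x_{ik})\,[W^k-W^{k+1}]_i. \tag{15}
$$

Part (a) follows from $|\sinh|\le\cosh$.

In (b), each argument $\beta x_{ik}$ changes by at most $\beta$. For $|t|\le\beta$ we have

$$
|\sinh(a+t)-\sinh a|\le(e^\beta-1)\cosh a\le2\beta\cosh a
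$$

and $\cosh(a+t)\ge e^{-\beta}\cosh a$. This proves (b).

For (c), let $F=\sum_i\pi_if_{i0}$ and $\gamma_{i,-1}=1$. By (15), convexity of $\cosh$ and summation by parts,

$$
\begin{aligned}
-q(x)^\top x&\le\sum_i\sum_{k<K}\pi_i\gamma_{ik}(f_{i,k+1}-f_{ik})\\
&=\sum_i\pi_i\gamma_{i,K-1}f_{iK}-F-\sum_i\sum_{k<K}\pi_i(\gamma_{ik}-\gamma_{i,k-1})f_{ik}.
\end{aligned}
$$

Since $\nu_{ik}\le1$, we have $\gamma_{ik}-\gamma_{i,k-1}=\gamma_{ik}(1-e^{-\nu_{ik}})\ge\gamma_{ik}\nu_{ik}/2$. The last double sum is therefore at least $E(x)/2$.

The choice of $K$ gives

$$
|x_{iK}|\le|\pi^\top x|+\pi_i^{-1/2}e^{-K/\kappa}\|x\|_\pi\le1+\|x\|_\pi/2 .
$$

The function $t\mapsto\cosh\sqrt t$ is convex, so $\cosh(\beta\|x\|_\pi)\le F$. Since $\cosh^2(a/2)\le\cosh a$, it follows that $f_{iK}\le e^\beta\sqrt F\le2\sqrt F$. Hence

$$
q(x)^\top x\ge F-2G\sqrt F+E(x)/2.
$$

Finally, Jensen's inequality and $\pi^\top W=\pi^\top$ give $\Phi(x)\le KGF$. Thus $\Phi(x)\ge\Phi_0$ implies $F\ge16G^2$, and then $F-2G\sqrt F\ge F/2\ge8$. $\blacksquare$

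**Theorem 2 (Optimality).** *Suppose that $d$ is constant for $t\ge t_0$ and $|\sum_id_i|\le\sum_ic_i$. Then $\chi(y)=0$ after a finite time, $w\to0$ and $P_g\to P^{\rm opt}$.*

*Proof:* Consider $t\ge t_0$. Problem (3) is feasible and has polyhedral constraints. There is thus a multiplier $\lambda$ with $P_i^{\rm opt}=\operatorname{sat}_{c_i}(-(b_{g,i}+\lambda)/a_{g,i})$. Choose $\zeta^{\rm opt}$ with $L\zeta^{\rm opt}=P^{\rm opt}-d$. Put $\hat P=P_g^r-P^{\rm opt}$, $\hat\xi=\xi-\lambda\mathbf 1$ and $\hat\zeta=\zeta-\zeta^{\rm opt}$. Saturation is monotone and 1-Lipschitz, so

$$
\frac d{dt}\,\tfrac12\big(\|\hat\xi\|_2^2+\|\hat\zeta\|_2^2\big)=\hat\xi^\top\hat P-\hat\xi^\top L\hat\xi\le-\sum_ia_{g,i}\hat P_i^2.
$$

The states of (7) are therefore bounded, and $\hat P$ is Lipschitz and square integrable. Hence $\hat P\to0$.

Next, $h\dot y=(I-W)v$ and $|\pi^\top y|\le1$. Also $q(y)^\top s(y)\ge0$. Whenever $\Phi(y)\ge\Phi_0$, Lemma 2 gives

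$$
h\frac{d}{dt}\Phi(y)=q(y)^\top v\le-\delta\big(8+E(y)/2\big)+\delta\beta E(y)\le-8\delta .
$$

So $y$ enters $\{\Phi\le\Phi_0\}$ in finite time and stays there. On this set $\chi=0$.

From then on, $e=y-R^{-1}P^{\rm opt}$ satisfies $\pi^\top e=0$ and $\dot e=-\delta R^{-1}L(e-R^{-1}\hat P)$. This is an exponentially stable system on $\{\pi^\top e=0\}$ with a vanishing input. Thus $e\to0$ and $v\to0$. The conclusions follow from (13) and (14). $\blacksquare$

### 5.3 Transient Frequency Safety

**Theorem 3 (Safety and Capacity).** *For every connected network (1), every $0<\varepsilon\le1$ and every serviceable load, the closed loop satisfies, for all $i$ and $t\ge0$,*

$$
|w_i|\le(1+\varepsilon)\bar w_0,\qquad|\dot w_i|\le\rho,\qquad
|P_{g,i}|\le\frac{12\Lambda^2}{\varepsilon}\,r_i+\frac{4B_i\bar w^2}{\rho}, \tag{16}
$$

*where $\Lambda\le11\log(3S)$.*

*Proof:* Let $(\theta^*,w^*)$ be as in Definition 1, and define

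$$
x=R^{-1}L(\theta+\tau w-\theta^*).
$$

The controller does not know $x$, but (2) and (9) give $\|y-x\|_\infty\le1$. The function $x$ is absolutely continuous, with

$$
x(0)=0,\qquad\pi^\top x=0,\qquad h\dot x=(I-W)(v-w^*).
$$

Suppose that $\Phi(x)\ge3\Phi_0$. By Lemma 2(b), $\Phi(y)\ge2\Phi_0$, so $\chi(y)=1$. Put $p=\bar w_0s(y)+w^*$, which satisfies $\|p\|_\infty\le2\bar w_0$. By (12),

$$
h\frac d{dt}\Phi(x)=-\delta q(x)^\top x-\delta q(x)^\top(y-x-y^r)+\big(q(y)-q(x)\big)^\top p-q(y)^\top p. \tag{17}
$$

Lemma 2 bounds the first three terms by $-\delta(8+E(x)/2)$, $2\delta\beta E(x)$ and $4\bar w_0\beta^2E(x)$, respectively. For the last term, $|w_i^*|\le\bar w_0$ and the definition of $s$ give

$$
-q(y)^\top p\le\bar w_0\sum_i\big(|q_i(y)|-q_i(y)s_i(y)\big)\le\bar w_0\beta^2 .
$$

Since $\delta=10\bar w_0\beta^2$ and $\beta\le1/55$, we obtain

$$
h\frac d{dt}\Phi(x)\le\delta\Big(-8+\frac1{10}\Big)+\delta\Big(-\frac12+2\beta+\frac25\Big)E(x)<0.
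$$

As $\Phi(0)\le KG<3\Phi_0$, it follows that $\Phi(x(t))\le3\Phi_0$ for all $t$.

The terms of $\Phi$ with $k=0$ give $\pi_ie^{\beta|x_i|}/2\le3\Phi_0$. Hence

$$
|x_i|\le\Lambda/\beta=11\Lambda^2/\varepsilon .
$$

By (12),

$$
|v_i|\le\bar w_0+\delta(\Lambda/\beta+2)=\bar w_0\Big(1+\frac{10\varepsilon}{11}+20\beta^2\Big)\le\bar w.
$$

Equation (13) and $w(0)=0$ now give $|w_i|\le\bar w$ and $|\dot w_i|\le2\bar w/\tau=\rho$. Finally, (14) gives

$$
|P_{g,i}|\le\Big(\frac{11\Lambda^2}\varepsilon+1\Big)r_i+2\tau B_i\bar w+D_i\bar w+M_i\rho .
$$

This implies (16), because $D_i\bar w+M_i\rho\le2r_i$ and $\Lambda^2/\varepsilon\ge3$. $\blacksquare$

**Remark 2.** The inequalities $|v_i|\le\bar w$ are exactly the barrier conditions of [3] with gain $1/\tau$. With the capacities in (16), the quadratic program of [3] is therefore feasible along the closed-loop trajectory of every serviceable load. Moreover, the proof needs (12) only where $\Phi(y)\ge2\Phi_0$. Elsewhere any command with $|v_i|\le\bar w$ is allowed, so the corrector can supervise other controllers.

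## 6 Case Study: The Uniform Ring

This section shows analytically that the factor $\Lambda^2/\varepsilon$ has the right order. The areas are indexed by the integers modulo $N\ge4$, and

$$
B_{i,i+1}=M_i=D_i=\bar w_0=1,\qquad\rho=2,\qquad c_i=6 .
$$

Thus $r_i=9$, and $\Lambda=O(\log N)$ by (4) and (10).

**Lemma 3.** *Suppose that $\theta^\circ$ is Lipschitz, with $\theta^\circ(0)=0$, $\|\dot\theta^\circ\|_\infty\le1$ and $\|L\theta^\circ+d\|_\infty\le1$. Then $d$ is serviceable.*

*Proof:* Solve $\dot\theta^*=w^*=\theta^\circ-\theta^*$ with $\theta^*(0)=0$. Then $\dot w^*=\dot\theta^\circ-w^*$ and $w^*(0)=0$, so $\|w^*\|_\infty\le1$ and $\|\dot w^*\|_\infty\le2$. The required generation is $\dot\theta^\circ+(L\theta^\circ+d)-Lw^*$, whose entries are at most $1+1+4$ in magnitude. $\blacksquare$

Consider a causal controller that is safe with capacities $\bar P_i$, and let $\bar P$ be their average. The set of serviceable loads is invariant under rotation, the dynamics are linear, and the limits are convex. Averaging the controller over all rotations therefore gives a causal controller that commutes with rotations and is safe with capacity $\bar P$ in every area. This averaging preserves linearity.

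We assume that it has been done. By (1), every serviceable load then produces

$$
\|\dot\theta\|_\infty\le1+\varepsilon,\qquad\|L\theta+d\|_\infty\le X:=\bar P+4. \tag{18}
$$

### 6.1 Arbitrary Causal Controllers

**Theorem 4 (Lower Bound).** *There are absolute constants $C_0,C_1>0$ with the following property. If $0<\varepsilon\le1$ and $\varepsilon N\ge C_0$, every safe causal controller on the ring has*

$$
\bar P\ge C_1\,\frac{\log^2(\varepsilon N)}{\varepsilon}.
$$

In the proof, a marked area performs a random walk. The schedule knows where the mark will go and prepares an angle gradient in that direction at every scale at once. The load reveals each gradient only after the mark has moved.

*Proof:* Fix an odd smooth function $\psi$ and an absolute constant $\alpha\in(0,1/4]$ such that

- $\psi(z)=\alpha z$ for $|z|\le1$, and $\psi(z)=0$ for $|z|\ge2$;
- $|\psi(z)|\le\alpha|z|$ and $|\psi''(z)|\le1$ everywhere.

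A small multiple of $z$ times an even cutoff has these properties.

Let $m\ge1$ and $n\ge16$ be integers with $8^{m+1}n\le N$. For the levels $k=1,\dots,m$, put

$$
\Delta=n^2,\qquad J_k=64^k,\qquad\ell_k=8^kn,
$$

so that $J_k\Delta=\ell_k^2$. Define vectors on the ring by $\psi_k(i)=\psi(i/\ell_k)$ for $-N/2<i\le N/2$. The vector $L\psi_k$ is bounded by $\ell_k^{-2}$ and supported on $\ell_k\le|i|\le2\ell_k$. Moreover,

$$
\sum_k|\psi_k(i)|\le\alpha\sum_{k:\,|i|<2\ell_k}\frac{|i|}{\ell_k}\le\frac{16\alpha}7\le1. \tag{19}
$$

Let $u$ be the vector equal to $1$ at area $0$, to $-1$ at area $\lfloor N/2\rfloor$, and to $0$ elsewhere. Every $\psi_k$ vanishes on the support of $u$.

*Step 1: the signs.* Let $Z_0=0,Z_1,\dots$ be a simple symmetric random walk on the integers. Let $u^j$ and $\psi_k^j$ be the rotations of $u$ and $\psi_k$ that move area $0$ to area $Z_j$.

An *epoch of level $k$* is a block $\mathcal I=\{a,\dots,a+J_k-1\}$, where $a\ge0$ is a multiple of $J_k$. It *ends* at time $(a+J_k)\Delta$. Call it *good* if $|Z_j-Z_a|\le4\sqrt{J_k}$ for $a\le j\le a+J_k$. In a good epoch, any two of these positions differ by at most $8\sqrt{J_k}\le\ell_k/2$. Define

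$$
Y_{\mathcal I}=\sum_{j\in\mathcal I}(Z_{a+J_k}-Z_j)=\sum_{l=1}^{J_k}l\,(Z_{a+l}-Z_{a+l-1}).
$$

Let $\sigma_{\mathcal I}=\operatorname{sign}Y_{\mathcal I}$ if $\mathcal I$ is good, and $\sigma_{\mathcal I}=0$ otherwise.

We have $\mathbb EY_{\mathcal I}^2\ge J_k^3/3$ and $\mathbb EY_{\mathcal I}^4\le3(\mathbb EY_{\mathcal I}^2)^2$. Hölder's inequality gives $\mathbb E|Y_{\mathcal I}|\ge(\mathbb EY_{\mathcal I}^2/3)^{1/2}$. By Kolmogorov's maximal inequality, the epoch fails to be good with probability at most $1/16$. Applying the Cauchy–Schwarz inequality on that event, we get

$$
\mathbb E[\sigma_{\mathcal I}Y_{\mathcal I}]\ge\Big(\frac1{\sqrt3}-\frac14\Big)(\mathbb EY_{\mathcal I}^2)^{1/2}\ge\frac{J_k^{3/2}}6. \tag{20}
$$

*Step 2: the load.* Let $\mathcal I(k,j)$ be the epoch of level $k$ containing $j$. Set $\theta^\circ(0)=\hat\theta(0)=0$. On the slot $[j\Delta,(j+1)\Delta)$, let

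$$
\dot\theta^\circ=u^j+\sum_{k=1}^m\sigma_{\mathcal I(k,j)}\psi_k^j,\qquad\dot{\hat\theta}=u^j .
$$

The function $\theta^\circ$ is continuous. The function $\hat\theta$ is right-continuous, and it jumps by $\Delta\sigma_{\mathcal I}\sum_{j\in\mathcal I}\psi_k^j$ at the end of each epoch $\mathcal I$ of each level $k$. The load is $d=-L\hat\theta$.

By (19), $\|\dot\theta^\circ\|_\infty\le1$. During slot $j$, the difference $\theta^\circ-\hat\theta$ is the sum of the contributions of the $m$ unfinished epochs. The Laplacian of the contribution at level $k$ is bounded by $J_k\Delta/\ell_k^2=1$. It vanishes unless the epoch is good. In that case it is supported at distances between $\ell_k/2$ and $5\ell_k/2$ from $Z_j$.

These supports are disjoint for different $k$, so $\|L\theta^\circ+d\|_\infty\le1$. By Lemma 3, $d$ is serviceable for every realization of the walk.

*Step 3: the lag.* The load on $[0,(j+1)\Delta)$ is determined by $Z_0,\dots,Z_j$. By causality, so is the lag $g=\hat\theta-\theta$ on that interval. By (18) and continuity within slots, $\|Lg\|_\infty\le X$ at all times, including left limits.

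Put $U_j=(u^j)^\top g(j\Delta)$ and $g^-=g((j+1)\Delta^-)$. The increment $U_{j+1}-U_j$ has three parts.

First, the change during the slot is

$$
(u^j)^\top\big(g^--g(j\Delta)\big)\ge2\Delta-2(1+\varepsilon)\Delta=-2\varepsilon n^2 .
$$

Second, the next step of the walk is independent of $Z_0,\dots,Z_j$, so

$$
\mathbb E\big[(u^{j+1}-u^j)^\top g^-\,\big|\,Z_0,\dots,Z_j\big]=-\tfrac12(u^j)^\top Lg^-\ge-X.
$$

Third, each epoch $\mathcal I$ of level $k$ ending at $(j+1)\Delta$ contributes

$$
\Delta\sigma_{\mathcal I}\sum_{l\in\mathcal I}(u^{j+1})^\top\psi_k^l=\frac{\alpha\Delta}{\ell_k}\,\sigma_{\mathcal I}Y_{\mathcal I}.
$$

Indeed, in a good epoch $Z_{j+1}$ lies in the linear part of each $\psi_k^l$, and the opposite area lies outside its support. By (20), this contribution has mean at least $\alpha nJ_k/6$. It occurs once in every $J_k$ steps.

Summing over $T$ steps, where $T$ is a multiple of $J_m$, gives

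$$
\mathbb EU_T\ge T\Big(\frac{\alpha mn}6-2\varepsilon n^2-X\Big).
$$

On the other hand, $u^T$ lies in the range of $L$ and $\|Lg\|_\infty\le X$. Hence $|U_T|$ is bounded independently of $T$ and of the walk. Letting $T\to\infty$ yields

$$
X\ge\frac{\alpha mn}6-2\varepsilon n^2. \tag{21}
$$

*Step 4: the parameters.* Take $m=\lfloor\log_{64}(\varepsilon N)\rfloor$ and $n=\lfloor\alpha m/(24\varepsilon)\rfloor$. Choose $C_0$ so large that $\alpha m\ge384$. Then $n\ge16$ and $8^{m+1}n\le64^m/\varepsilon\le N$. By (21),

$$
\bar P+4\ge\frac{\alpha mn}{12}\ge\frac{\alpha^2m^2}{576\,\varepsilon}.
$$

The right-hand side is at least $256$, so $\bar P$ is at least half of it. $\blacksquare$

**Corollary 1 (Capacity Law).** *On the ring, for all sufficiently large $N$ and $N^{-1/2}\le\varepsilon\le1$, the infimum of the average capacity over all safe causal controllers is*

$$
\Theta\!\Big(\frac{\log^2N}{\varepsilon}\Big),
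$$

*with absolute implied constants. A causal controller that is safe with $\bar w=\bar w_0$ needs $\bar P=\Omega(N)$.*

*Proof:* The first statement combines Theorems 3 and 4. For the second, apply Theorem 4 with $\varepsilon=C_0/N$. $\blacksquare$

### 6.2 Linear Controllers

**Theorem 5.** *Let $N$ be even and $0<\varepsilon\le1$. Every safe linear causal controller on the ring has*

$$
\bar P\ge\frac{(1-\varepsilon)N^2}{\pi^2}-4.
$$

*Here $\pi$ is the usual numerical constant.*

*Proof:* The map $d\mapsto\theta$ is linear and commutes with rotations, so it commutes with $L$. A load in an eigenspace of $L$ therefore produces angles in the same eigenspace. We use two eigenvectors:

- the fast mode $\varphi^f(i)=(-1)^i$, with eigenvalue $4$;
- the slow mode $\varphi^s(i)=\cos(2\pi i/N)$, with eigenvalue $1/T=4\sin^2(\pi/N)\le4\pi^2/N^2$.

The staircase $d^s(t)=-\lfloor t/T\rfloor\varphi^s$ is serviceable by Lemma 3, with $\theta^\circ=t\varphi^s$. By (18), its response satisfies $|\theta_0^s(t)/T-\lfloor t/T\rfloor|\le X$. Hence $\theta_0^s(t)/t\to1$, and

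$$
\sup_{p=0,1,\dots}\big[\theta_0^s((p+1)T)-\theta_0^s(pT)\big]\ge T. \tag{22}
$$

Fix $p$ and write $t_+=\max\{t,0\}$. The ramp $d^f(t)=-4(t-pT)_+\varphi^f$ is also serviceable by Lemma 3. Its response vanishes up to time $pT$, and (18) gives $\theta_0^f((p+1)T)\ge T-X/4$.

Now consider $d(t)=d^s(\min\{t,pT\})+d^f(t)$. It is serviceable with

$$
\theta^\circ(t)=\min\{t,pT\}\,\varphi^s+(t-pT)_+\,\varphi^f .
$$

It agrees with $d^s+d^f$ before time $(p+1)T$, so its response equals $\theta^s+\theta^f$ up to that time. The frequency limit in area $0$ gives

$$
\theta_0^s((p+1)T)-\theta_0^s(pT)+T-X/4\le(1+\varepsilon)T.
$$

Taking the supremum over $p$ and using (22) yields $X\ge4(1-\varepsilon)T\ge(1-\varepsilon)N^2/\pi^2$. $\blacksquare$

**Remark 3.** Theorem 5 covers unsaturated droop control, linear automatic generation control and linear FO schemes. It allows time-varying gains, load feedforward and unrestricted communication. The obstruction is superposition: a linear controller is still completing an old transfer while it responds to a new one, and the two frequency deviations add.

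## 7 Conclusion

This paper has determined the worst-case order of the capacity that transient frequency safety requires without load forecasts. In linearized networks with polynomially bounded parameter spread, a distributed nonlinear controller follows any serviceable load with a band wider by a factor $1+\varepsilon$. It needs $O(\varepsilon^{-1}\log^2N)$ times the benchmark balancing power, plus a local term. On large uniform rings with $N^{-1/2}\le\varepsilon\le1$, no causal controller improves this order. For even $N$ and $\varepsilon\le1/2$, linear controllers on these rings need $\Omega(N^2)$.

The constants have not been optimized, so the result is a scaling law and is too conservative for sizing small systems. The local term in (16) is not claimed to be optimal. Line limits, sinusoidal power flows, turbine dynamics and communication delays are outside the analysis.
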